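# Minimax Rates for Wasserstein Autoencoders with Hölder Decoders: The Reconstruction Exponent Acts as Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein autoencoders (WAEs) minimize a reconstruction cost plus a penalty on the encoded distribution. Chakraborty and Bartlett (2024) bounded the resulting excess risk by roughly $n^{-1/(\ell+2)}$ for Lipschitz models with latent dimension $\ell$, and left minimax optimality open. We determine the minimax rates for a uniform prior with $\ell\ge3$, among estimators whose decoders are Lipschitz, or Hölder when the true generator is only Hölder. For an $\alpha$-smooth model with $\alpha\ge1$, the cost $\|x-y\|^p$ with $p>1$, and the Wasserstein-1 penalty, the rate is $n^{-q/(2q+\ell-2)}$ with $q=\max\{p,\alpha\}$. For the usual squared cost and a Lipschitz model this is $n^{-2/(\ell+2)}$, the square of the known bound and faster than the distribution itself can be estimated. ReLU networks of the previously prescribed size attain this rate, and that encoder size is necessary up to logarithms. The known bound is nevertheless tight for approximate empirical minimizers. We also find the minimax exponents for rough generators and for the MMD penalty.

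## 1 Introduction

A Wasserstein autoencoder (Tolstikhin et al., 2018) consists of an encoder, which should carry the data distribution to a fixed prior, and a decoder, which should recover each data point from its code. Chakraborty and Bartlett (2024), cited below as [CB], studied the population WAE objective when some Hölder encoder and generator perform both tasks exactly. Their bounds for empirical minimizers over ReLU networks have exponents that do not involve the ambient dimension. They asked whether these bounds are minimax optimal.

It is natural to expect the answer from distribution estimation, where the Wasserstein-1 rate for a Lipschitz model is $n^{-1/\ell}$. That expectation is wrong. An encoder can erase the fine structure of the data distribution instead of learning it, and a squared reconstruction cost charges very little for doing so. This paper determines how much can be gained in this way. The contributions are as follows.

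- For the Wasserstein-1 penalty, we find the minimax excess risk for every generator smoothness and every cost exponent $p\ge1$ (Theorem 1). The bounds match up to constants, apart from logarithmic factors in the roughest regime.
- For the squared MMD penalty and $1\le p\le2$, we find the minimax risk up to logarithmic factors (Theorem 2).
- In the regime governed by the cost exponent, we attain the optimal rate with ReLU networks and prove a nearly matching lower bound on the size of the encoder (Theorem 3).
- We construct approximate empirical minimizers whose risk matches the bound of [CB] in the Lipschitz model (Theorem 4).

## 2 A Proof of Concept

The mechanism is visible when the data space and the latent space are both $[0,1]^\ell$. Divide the cube into subcubes of side $h$. Suppose that the data distribution gives mass $h^\ell$ to each subcube and is otherwise arbitrary. Let the decoder be the identity, and let the encoder replace $x$ by a uniform point of its subcube.

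The encoded distribution is exactly uniform, and the squared reconstruction error is at most $\ell h^2$. Yet the data distribution may be at Wasserstein distance of order $h$ from the uniform one. Thus all structure below scale $h$ can be removed at the price $h^2$, without data.

In general the masses of the subcubes must be estimated. We will show that this leaves a latent error of order $h^{1-\ell/2}n^{-1/2}$. The two errors balance at $h=n^{-1/(\ell+2)}$, where both equal $n^{-2/(\ell+2)}$. The proofs carry this out with a deterministic encoder on an unknown support and show that no method does better.

## 3 Background

### 3.1 Notation and Preliminaries

Let $\mathcal X=[0,1]^d$ and $\mathcal Z=[0,1]^\ell$, and let $\|\cdot\|$ be the Euclidean norm. We write $A\lesssim B$ for an inequality up to a constant, and $A\precsim B$ if a power of $\log n$ is also allowed. Constants may depend on the fixed parameters of the problem, but not on $n$, on a bandwidth $h$, or on the unknown distribution. The sample size $n$ is assumed to be large.

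For $\beta=k+\theta$, with $k$ a nonnegative integer and $\theta\in(0,1]$, the $\mathcal H^\beta$ norm is the sum of the supremum norms of the derivatives of order at most $k$ and the $\theta$-Hölder seminorms of those of order $k$. In particular, $\mathcal H^1$ consists of Lipschitz maps. The class $\mathcal{RN}(L,W)$ consists of ReLU networks of depth at most $L$ with at most $W$ nonzero weights. As in [CB], the magnitudes of the weights are unrestricted.

### 3.2 Wasserstein Autoencoders

Fix $p\ge1$ and $\lambda>0$. For a data distribution $\mu$, a prior $\nu$, an encoder $E:\mathcal X\to\mathcal Z$ and a decoder $G:\mathcal Z\to\mathcal X$, put
$$R(\mu,G,E)=\int\|x-G(E(x))\|^p\,d\mu(x),\qquad V(\mu,G,E)=R(\mu,G,E)+\lambda\,\mathrm{diss}(E_\sharp\mu,\nu).$$
The dissimilarity is either the Wasserstein distance $\mathcal W_1$ or $\mathrm{MMD}^2$. Here $\mathrm{MMD}(P,Q)$ is the supremum of $\int u\,d(P-Q)$ over the unit ball of a reproducing kernel Hilbert space $\mathbb H$. For a random encoder, that is, a Markov kernel, $R$ and $E_\sharp\mu$ include an average over its randomness.

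## 4 Intrinsic Dimension and Rough Generators

If $\mu$ is the image of the prior under a $\gamma$-Hölder map with $\gamma\le1$, its support has Minkowski dimension $d_\mu\le\ell/\gamma$ [CB, Lemma 5]. Equality can occur. By the embedding theorem of Assouad (1983), there are an integer $d_0=d_0(\ell,\gamma)$ and a map $\Phi:\mathcal Z\to[0,1]^{d_0}$ such that
$$\|\Phi(y)-\Phi(y')\|\asymp\|y-y'\|^\gamma.\tag{1}$$
For $\gamma=1$, take $d_0=\ell$ and $\Phi=\mathrm{id}$.

When $d>d_0$, we append zeros and regard $\Phi$ as a map into $\mathcal X$. Its inverse is Lipschitz by (1). Coordinatewise Lipschitz extension and clipping give a Lipschitz map $\Psi:\mathcal X\to\mathcal Z$ that ignores the last coordinate and satisfies $\Psi\circ\Phi=\mathrm{id}$. For $\gamma=1$, we take $\Psi$ to be the coordinate projection.

## 5 Theoretical Analyses

### 5.1 Assumptions and the Minimax Risk

The first assumption is the realizability condition of [CB]. Under it the infimum of $V$ is zero, so $V$ is the excess risk.

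**A1.** There are $\tilde G:\mathcal Z\to\mathcal X$ and $\tilde E:\mathcal X\to\mathcal Z$ with $\|\tilde G\|_{\mathcal H^{\alpha_g}},\|\tilde E\|_{\mathcal H^{\alpha_e}}\le C$, such that $\tilde E_\sharp\mu=\nu$ and $\tilde G\circ\tilde E=\mathrm{id}$ $\mu$-almost everywhere.

Let $\mathcal P$ be the set of such $\mu$, and put $\gamma=\alpha_g\wedge1$.

**A2.** The prior $\nu$ is uniform on $\mathcal Z$, $\ell\ge3$, and $d>d_0(\ell,\gamma)$. Either $\alpha_g,\alpha_e\in(0,1]$ or $\alpha_g=\alpha_e>1$.

**A3** (MMD only). The space $\mathbb H$ is dense in $C(\mathcal Z)$, and its unit ball is bounded in $\mathcal H^{\alpha_g\vee1}(\mathcal Z)$.

Gaussian and inverse multiquadric kernels satisfy A3. Define
$$\mathcal G_\Lambda=\{G:\mathcal Z\to\mathcal X:\ \|G(z)-G(z')\|\le\Lambda\|z-z'\|^\gamma\text{ for all }z,z'\}$$
and
$$\mathfrak M_n=\inf_{\hat G\in\mathcal G_\Lambda,\ \hat E}\ \sup_{\mu\in\mathcal P}\ \mathbb E\,V(\mu,\hat G,\hat E).$$
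The infimum is over estimators based on $n$ independent observations from $\mu$ and on auxiliary randomness. We fix $C$ sufficiently large and then $\Lambda$ sufficiently large. The encoder is unrestricted. Our lower bounds on $\mathfrak M_n$ allow random encoders, while our upper bounds use deterministic ones.

The condition on the decoder is of the kind that [CB, Theorem 15 and Corollary 16] use to obtain generation guarantees. Some such condition is needed for the latent penalty to be meaningful. Indeed, compose $G$ with a map that folds each coordinate $k$ times, and send each code to a uniformly chosen preimage. This leaves $R$ and $G_\sharp\nu$ unchanged and divides the $\mathcal W_1$ penalty by at least $k$.

### 5.2 Main Results

**Theorem 1.** Assume A1–A2, let $\mathrm{diss}=\mathcal W_1$, and put $q=\max\{p\gamma,\alpha_g\}$.

(a) If $q>1$, then $\mathfrak M_n\asymp n^{-q/(2q+\ell-2)}$.

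(b) If $q\le1$, then $n^{-q/\ell}\lesssim\mathfrak M_n\precsim n^{-q/\ell}$.

**Theorem 2.** Assume A1–A3, let $\mathrm{diss}=\mathrm{MMD}^2$, and let $1\le p\le2$. Then
$$n^{-p\alpha_g/\ell}+n^{-1}\ \lesssim\ \mathfrak M_n\ \precsim\ n^{-p\alpha_g/\ell}+n^{-1}.$$

**Remark (Comparison of exponents).** The table gives the power of $1/n$ for $p=2$, $\alpha_g=\alpha$ and $\alpha_e=\alpha\vee1$. The second column is the limiting exponent in [CB, Theorem 8] at $d_\mu=\ell/\gamma$. For $\mathcal W_1$, their exponent is also capped at $1/\ell$.

| Smoothness | [CB] | Minimax, $\mathcal W_1$ | Minimax, $\mathrm{MMD}^2$ |
|---|---|---|---|
| $\alpha\le1/2$ | $\alpha^2/(2\alpha^2+\ell)$ | $2\alpha/\ell$ | $2\alpha/\ell$ |
| $1/2\le\alpha\le1$ | $\alpha^2/(2\alpha^2+\ell)$ | $2\alpha/(4\alpha+\ell-2)$ | $2\alpha/\ell$ |
| $1\le\alpha\le2$ | $\alpha/(2\alpha+\ell)$ | $2/(\ell+2)$ | $(2\alpha/\ell)\wedge1$ |
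| $\alpha\ge2$ | $\alpha/(2\alpha+\ell)$ | $\alpha/(2\alpha+\ell-2)$ | $(2\alpha/\ell)\wedge1$ |

**Remark (When smoothness does not help).** With the $\mathcal W_1$ penalty, the rate is the same throughout $1\le\alpha_g\le p$. With either penalty and $\alpha_g\le1$, the exponent does not depend on $\alpha_e\in(0,1]$. In contrast, the exponent in [CB] tends to zero with $\alpha_e$.

The remaining two theorems concern $\mathrm{diss}=\mathcal W_1$.

**Theorem 3 (Number of weights).** Assume A1–A2 and $q=p\gamma>1$.

(a) The rate in Theorem 1(a) is attained by ReLU networks of depth $O(\log n)$ with $O(n^{\ell/(2q+\ell-2)})$ weights.

(b) Let $2\le L\le W$. For any sample size, every estimator with $\hat G\in\mathcal G_\Lambda$ and $\hat E\in\mathcal{RN}(L,W)$ satisfies
$$\sup_{\mu\in\mathcal P}\mathbb EV(\mu,\hat G,\hat E)\gtrsim(WL\log^2W)^{-q/\ell}.$$

**Theorem 4 (Approximate empirical minimizers).** Let $p=2$ and $s\ge\ell\ge3$. Let $\nu$ be uniform on $\mathcal Z$, let $\mu$ be uniform on $\mathcal Z\times\{0\}$, and let $\hat\mu_n$ be the empirical measure. With probability at least $1/2$, there are bounded-depth ReLU networks $G$ and $E$ such that $G$ is 3-Lipschitz with $O(1)$ weights, $E$ has $O(n^{s/(s+2)})$ weights, and
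$$V(\hat\mu_n,G,E)\lesssim n^{-1/\ell},\qquad V(\mu,G,E)\gtrsim n^{-1/(s+2)}.$$

**Remark (Lipschitz models).** For $\alpha_g=\alpha_e=1$ and $s>\ell$, [CB] use encoders with about $n^{s/(s+2)}\log n$ weights. They bound the risk of any empirical minimizer with optimization error $\Delta$ by $O(\Delta+n^{-1/(s+2)}\log^2n)$. Theorem 4 shows that this is tight up to the logarithms, already for the much smaller tolerance $\Delta\asymp n^{-1/\ell}$. By Theorem 3, a different estimator within the same network budget has risk $O(n^{-2/(\ell+2)})$.

### 5.3 Related Work

Upper bounds for WAEs and their variants appear in Husain et al. (2019), Chakrabarty and Das (2021), Chakrabarty et al. (2023), and [CB].

The exponent $\alpha/(2\alpha+\ell-2)$ is known from Wasserstein estimation of $(\alpha-1)$-smooth densities (Liang, 2021; Niles-Weed and Berthet, 2022), including on unknown manifolds (Divol, 2022; Tang and Yang, 2023; Stéphanovitch et al., 2024). Our upper bound for $q=\alpha_g>1$ adapts that approach. Likewise, $\alpha/\ell$ is the familiar exponent for support estimation (Aamari and Levrard, 2019). Lower bounds for distribution estimation transfer to the estimation of transport maps (Balakrishnan, 2026). They do not transfer at the same rate to $V$ when $p>1$, and Theorem 1 is strictly faster when $p>\alpha_g\ge1$.

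Smoothing is known to accelerate empirical Wasserstein convergence (Goldfeld et al., 2020). Rubenstein et al. (2018) advocate random WAE encoders, and Lee and Luo (2026) study latent smoothing at a fixed sample size. An encoder that extracts noise from its input appears in Arora et al. (2017), and Bailey and Telgarsky (2018) use tent maps to produce noise with small networks. Our construction borrows these ideas, together with the perturbative solution of the Jacobian equation by Dacorogna and Moser (1990).

### 5.4 Proof Overview

For the main upper bound, we divide the support into cells of diameter about $h^\gamma$ and encode only the cell containing the input. The resulting latent density has $O(h^{-\ell})$ unknown parameters and is uniformly close to one. We estimate it from fresh data and flatten the estimate by a bi-Lipschitz map, whose inverse is absorbed into the decoder. This gives risk $O(h^{p\gamma}+h^{1-\ell/2}n^{-1/2})$. A tent map of logarithmic depth supplies the required randomness from the input itself.

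For the lower bound, we use densities that oscillate with amplitude $a$ at scale $h$. If the reconstruction cost is much smaller than $h^{p\gamma}$, regularity of the decoder forces these oscillations to survive in the latent space, where they cost $ah$. The sample cannot identify them when $na^2$ is a small multiple of $h^{-\ell}$.

### 5.5 Implications of the Results

Consider the Lipschitz model with $p=2$ and the $\mathcal W_1$ penalty.

**Encoding and decoding.** The latent error and the mean squared reconstruction error can both be $O(n^{-2/(\ell+2)})$. They cannot both be of smaller order uniformly over the model.

**Data generation.** The triangle inequality gives
$$\mathcal W_1(G_\sharp\nu,\mu)\le R^{1/2}+\Lambda\mathcal W_1(E_\sharp\mu,\nu),$$
as in Patrini et al. (2019). Our estimator therefore has generation error $O(n^{-1/(\ell+2)})$.

The square root cannot be dropped. For $\mu=\nu$, $E=\mathrm{id}$ and $G=(1-t)\mathrm{id}$, one has $V\asymp t^2$ and $\mathcal W_1(G_\sharp\nu,\mu)\asymp t$. Thus the comparison $\mathcal W_1(G_\sharp\nu,\mu)\lesssim V$ behind [CB, Corollary 16] holds for general Lipschitz pairs when $p=1$, but not when $p=2$.

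## 6 Discussion and Conclusion

In the setting studied here, the bounds of [CB] can be improved by a polynomial factor at every smoothness level, and Theorems 1 and 2 give the best possible exponents. For the Wasserstein penalty, the exponent of the reconstruction cost replaces the smoothness of the model whenever it is more favorable.

Several questions remain. We have not treated nonuniform priors or pairs $(\alpha_g,\alpha_e)$ outside A2, and logarithmic gaps remain in Theorems 1(b) and 2. Our estimators involve searches over Hölder balls that we do not claim are computationally efficient. Finally, Theorem 4 does not determine the risk of exact empirical minimizers.

# Appendix

## A Additional Notation

Assumption A1 gives $\mu=\tilde G_\sharp\nu$ and $\tilde E\circ\tilde G=\mathrm{id}$ $\nu$-almost everywhere. The latter identity holds everywhere by continuity. We may thus write $X_i=\tilde G(Z_i)$ with independent uniform $Z_i$.

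When $1/h$ is an integer, $Q_j=y_j+h\mathcal Z$, $1\le j\le M=h^{-\ell}$, denote the grid cubes. Boxes in a partition are taken half-open where necessary.

Let $\mathrm{BL}$ be the class of 1-Lipschitz functions bounded by one, and put $\|\xi\|_{\mathrm{BL}}=\sup_{g\in\mathrm{BL}}|\int g\,d\xi|$. For probability measures on a cube, this distance is equivalent to $\mathcal W_1$. All data-dependent selections below are from compact sets and are made measurably.

## B Proofs of the Main Results

### B.1 Lower Bounds

Fix a smooth $\psi$ with values in $[0,1]$, compactly supported in $(0,1)^\ell$ and equal to one on $[1/4,3/4]^\ell$. Put $\varphi=\partial_1\psi/\|\partial_1\psi\|_\infty$, $\psi_j(y)=\psi((y-y_j)/h)$ and $\varphi_j(y)=\varphi((y-y_j)/h)$. For $\sigma\in\{\pm1\}^M$ and $0<a\le\frac12h^{(\alpha_g\vee1)-1}$, define
$$S_\sigma(y)=y+\frac{ah}{\|\partial_1\psi\|_\infty}\sum_j\sigma_j\psi_j(y)e_1,\qquad f_\sigma=1+a\sum_j\sigma_j\varphi_j,\qquad\mu_\sigma=\Phi_\sharp(f_\sigma\nu).$$
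The map $S_\sigma$ is a diffeomorphism of $\mathcal Z$ with Jacobian $f_\sigma\in[1/2,3/2]$. It and its inverse have bounded $\mathcal H^{\alpha_g\vee1}$ norms. Hence $\mu_\sigma\in\mathcal P$, with generator $\Phi\circ S_\sigma^{-1}$ and encoder $S_\sigma\circ\Psi$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(\mu_\sigma^{\otimes n}\,\|\,\mu_{\sigma'}^{\otimes n})\le8na^2.\tag{2}$$

**Lemma 5 (Oscillations survive encoding).** There is a constant $c>0$ with the following property. Let $\sigma,\sigma'$ differ in at least $M/8$ coordinates, let $G\in\mathcal G_\Lambda$, and let $E$ be any encoder, possibly random, with $R(\mu_\sigma,G,E)\le ch^{p\gamma}$. Then some $(ch)^{-1}$-Lipschitz function $F:\mathcal Z\to[-1,1]$ satisfies
$$\int F\,d(E_\sharp\mu_\sigma-E_\sharp\mu_{\sigma'})\ge ca.$$
In particular, $\mathcal W_1(E_\sharp\mu_\sigma,E_\sharp\mu_{\sigma'})\ge c^2ah$.

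*Proof.* Put $g=(f_\sigma-f_{\sigma'})/(2a)$. Then $|g|\le1$, $g$ is $O(1/h)$-Lipschitz, and $\int g^2d\nu\ge c_0:=\frac18\int\varphi^2$. For $\epsilon>0$, let
$$\Gamma=\{(y,z)\in\mathcal Z^2:\|\Phi(y)-G(z)\|\le(\epsilon h)^\gamma\}.$$
If $(y,z),(y',z')\in\Gamma$, then (1) gives
$$\|y-y'\|^\gamma\lesssim2(\epsilon h)^\gamma+\Lambda\|z-z'\|^\gamma.$$
Consequently $|g(y)-g(y')|\le B(\epsilon+\|z-z'\|/h)$, with $B$ independent of $\epsilon$. Define
$$F(z)=1\wedge\inf_{(y',z')\in\Gamma}\{g(y')+B\|z-z'\|/h\}.$$
This function is $B/h$-Lipschitz and takes values in $[-1,1]$. For $(y,z)\in\Gamma$, it satisfies $g(y)-B\epsilon\le F(z)\le g(y)$.

Let $Y\sim\nu$, and let $Z$ be the code of $\Phi(Y)$. Since $f_\sigma\ge1/2$, Markov's inequality gives $\mathbb P((Y,Z)\notin\Gamma)\le2c\epsilon^{-p\gamma}$. Therefore
$$\int F\,d(E_\sharp\mu_\sigma-E_\sharp\mu_{\sigma'})=2a\,\mathbb E[g(Y)F(Z)]\ge2a(c_0-B\epsilon-4c\epsilon^{-p\gamma}).$$
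Take $\epsilon=c_0/(4B)$ and then $c$ sufficiently small. ∎

**Proposition 6.** Assume A1–A2.

(a) For $\mathcal W_1$ and $q>1$, $\mathfrak M_n\gtrsim n^{-q/(2q+\ell-2)}$.

(b) For $\mathrm{MMD}^2$ under A3, $\mathfrak M_n\gtrsim n^{-1}$.

(c) For either penalty, $\mathfrak M_n\gtrsim n^{-p\alpha_g/\ell}$.

*Proof.* (a) Take $1/h=\lceil n^{1/(2q+\ell-2)}\rceil$ and $a=a_0h^{q-1}$, with $a_0\le1/2$. By Fact E5, there is a set $\Sigma$ of at least $2^{M/8}$ sign vectors at mutual Hamming distance at least $M/8$.

Put $c'=\min\{c,\lambda c^2a_0/4\}$. Since $h^q\le h^{p\gamma}$, Lemma 5 and the triangle inequality show that a pair with $G\in\mathcal G_\Lambda$ has $V(\mu_\sigma,G,E)<c'h^q$ for at most one $\sigma\in\Sigma$. Any estimator thus defines a test that identifies $\sigma$ whenever its loss is below $c'h^q$.

The divergences in (2) are at most $8a_0^2M$. For small $a_0$, Fano's inequality shows that the test fails with probability at least $1/2$ under some $\sigma$.

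(b) Take $h=M=1$ and $a=1/(4\sqrt n)$, and suppose that $R(\mu_+,G,E)\le c$. The function $F$ from Lemma 5 lies in a fixed compact subset of $C(\mathcal Z)$. By density of $\mathbb H$ and compactness, it is within uniform distance $c/4$ of a function whose $\mathbb H$ norm is at most a constant $B'$.

The signed measure $E_\sharp\mu_+-E_\sharp\mu_-$ has total variation norm at most $2a$. Hence
$$\mathrm{MMD}(E_\sharp\mu_+,E_\sharp\mu_-)\ge ca/(2B').$$
It follows that every pair with $G\in\mathcal G_\Lambda$ has loss $\gtrsim1/n$ at one of $\mu_\pm$. Now apply (2) and the two-point bound in Fact E5.

(c) Take $1/h=\lceil n^{1/\ell}\rceil$. Draw independent uniform $\theta_j\in[0,1]$ and use the generator
$$\tilde G_\theta(z)=\Phi(z)+h^{\alpha_g}\sum_j\theta_j\psi_j(z)e_d.$$
It satisfies A1 with encoder $\Psi$. Let $X=\tilde G_\theta(Z)$ be a fresh observation. Let $A$ be the event that $Z$ belongs to $y_j+h[1/4,3/4]^\ell$ for a cube $Q_j$ containing none of $Z_1,\dots,Z_n$. Then
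$$\mathbb P(A)=2^{-\ell}(1-h^\ell)^n\ge2^{-\ell}/4.$$

Condition on the $Z_i$, on the $\theta_j$ of occupied cubes, and on the estimator's auxiliary randomness. This fixes $\hat G$ and leaves the other $\theta_j$ independent and uniform.

Put $t=\epsilon h^{\alpha_g}$. For any ball of radius $2t$, the conditional probability that $A$ occurs and $X$ lies in the ball is $O(t^{\ell/\gamma}\epsilon)$. Indeed, (1) confines $Z$ to a set of volume $O(t^{\ell/\gamma})$, and the last coordinate confines the relevant $\theta_j$ to an interval of length $4\epsilon$.

The range of $\hat G$ is covered by $O(t^{-\ell/\gamma})$ balls of radius $t$. Thus
$$\mathbb P\big(\mathrm{dist}(X,\hat G(\mathcal Z))>t\big)\ge2^{-\ell}/4-O(\epsilon).$$
For a small constant $\epsilon$, the reconstruction risk averaged over $\theta$ is therefore $\gtrsim h^{p\alpha_g}$. ∎

### B.2 Upper Bound by Erasing Fine Scales

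**Proposition 7.** Assume A1, with any $\alpha_g,\alpha_e>0$, a uniform prior, and $\ell\ge3$. Let $1/h$ be an integer with $nh^\ell\ge\log^6n$. There are ReLU estimators $\hat G\in\mathcal G_\Lambda$ and $\hat E$, of depth $O(\log n)$ and with $O(h^{-\ell}+\log n)$ weights, such that
$$\mathbb ER(\mu,\hat G,\hat E)\lesssim h^{p\gamma},\qquad\big(\mathbb E\mathcal W_1^2(\hat E_\sharp\mu,\nu)\big)^{1/2}\lesssim h^{1-\ell/2}n^{-1/2}.$$

*Proof.* Choose $C_1$ so that every generator in A1 belongs to $\mathcal G_{C_1}$. Put
$$r=C_1h^\gamma,\qquad\eta=\sqrt{\frac{\log n}{nh^\ell}}\le\log^{-5/2}n.$$
Every point $x$ of the support $\tilde G(\mathcal Z)$ satisfies $\mu(B(x,r))\gtrsim h^\ell$.

Split the data into three blocks of size $m=\lfloor n/3\rfloor$. If any step below cannot be carried out, return constant networks. We will discard finitely many events of probability $O(n^{-p-2})$. Their contribution is negligible because all losses are bounded. By Fact E1, we may assume that the latent empirical measure of each of the first two blocks can be coupled with $\nu$ with displacement at most $h$.

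**Step 1: Cells in the data space.** From the first block, choose a maximal set of points $c_k$ at mutual distance greater than $6r$. The balls $B(c_k,r)$ are disjoint, so there are $O(h^{-\ell})$ centers. Every support point is within $7r$ of a center.

Tile $\mathbb R^d$ by a uniformly shifted grid of cubes of diameter $r$, which we call tiles. Assign each tile whose midpoint is within $8r$ of a center to the center nearest that midpoint. Let $A_k$ be the union of the tiles assigned to $c_k$. These cells cover the support, each consists of $O(1)$ tiles, and
$$B(c_k,r)\subset A_k\subset B(c_k,9r).$$
In particular, $\pi_k:=\mu(A_k)\gtrsim h^\ell$.

**Step 2: A preliminary pair.** Let $\hat\pi_k$ be the frequency of $A_k$ in the second block. By Bernstein's inequality and a union bound, we may assume that $\max_k|\pi_k/\hat\pi_k-1|\lesssim\eta$.

Choose $G_0\in\mathcal G_{C_1}$ and probability measures $\nu_k$ on $\mathcal Z$ such that
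$$\sum_k\hat\pi_k\nu_k=\nu,\qquad\|G_0(z)-c_k\|\le10r\quad\text{for }\nu_k\text{-almost every }z.\tag{3}$$
Such a choice exists. One may take $G_0=\tilde G$ and let $\hat\pi_k\nu_k$ be the part of $\nu$ coupled to the second-block observations in $A_k$.

**Step 3: Flattening the latent density.** Let $b_v$ be the hat functions of Lemma 12(a), indexed by the grid vertices, and put $\omega_v=\int b_v\,d\nu\asymp h^\ell$. Given $x\in A_k$, run the following chain:
$$z\sim\nu_k,\qquad\mathbb P(v\mid z)=b_v(z),\qquad z'\sim(b_v/\omega_v)\nu.\tag{4}$$
Let $w_v$ be the probability of the vertex $v$ when $x\sim\mu$. By (3),
$$w_v=\sum_k\pi_k\int b_v\,d\nu_k,\qquad\omega_v=\sum_k\hat\pi_k\int b_v\,d\nu_k.$$
Hence $|w_v/\omega_v-1|\lesssim\eta$.

Run (4) independently on the third block, and let $\hat w_v$ be the vertex frequencies. Given the earlier steps, $\hat w$ is the empirical measure of $m$ independent draws from $w$. By Bernstein's inequality again, we may assume that $\max_v|\hat w_v/\omega_v-1|\lesssim\eta$.

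The probability density $\hat f=\sum_v\hat w_vb_v/\omega_v$ then satisfies $\|\hat f-1\|_\infty\lesssim\eta$ and is $O(\eta/h)$-Lipschitz. For $\theta=1/\log n$, this gives
$$\|\hat f-1\|_{\mathcal H^\theta}\lesssim\eta h^{-\theta}\lesssim\eta=o(\theta^2).$$
Lemma 10 provides a bijection $T$ of $\mathcal Z$ such that $T$ and $T^{-1}$ are 2-Lipschitz and $T_\sharp(\hat f\nu)=\nu$.

Put $G_1=G_0\circ T^{-1}$. Define a random encoder that runs (4), finds the cube $Q_j$ containing $T(z')$, and outputs a uniform point of $Q_j$. Let $\Pi(k,j)$ be the probability of reaching $Q_j$ from $A_k$, and let $\bar\rho$ be the encoded distribution.

Since $\|z-z'\|\lesssim h$, (3) implies
$$\|x-G_1(z'')\|\lesssim r\qquad\text{whenever }x\in A_k,\ z''\in Q_j,\ \Pi(k,j)>0.\tag{5}$$
The centers are $6r$-separated in $\mathbb R^d$, so each $j$ is paired with only $O(1)$ indices $k$. Thus $\Pi$ has $O(h^{-\ell})$ nonzero entries.

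**Step 4: The latent error.** For $g\in\mathrm{BL}$, let $g_h$ equal the average of $g$ on each $Q_j$, and put
$$u_g(v)=\omega_v^{-1}\int(g_h\circ T)\,b_v\,d\nu.$$
Then $\int g\,d\bar\rho=\sum_vw_vu_g(v)$, whereas
$$\sum_v\hat w_vu_g(v)=\int(g_h\circ T)\hat f\,d\nu=\int g_h\,d\nu=\int g\,d\nu.$$
Consequently $\int g\,d(\bar\rho-\nu)=\sum_v(w_v-\hat w_v)u_g(v)$.

Moreover, $|u_g(v)-g(T(v))|\lesssim h$ and $\frac12g\circ T\in\mathrm{BL}$. So although $T$ depends on the third block, $u_g/2$ belongs to the fixed class of Lemma 9, with $\mathcal V$ the space of all functions on the vertices. On the retained events, $\mathcal W_1(\bar\rho,\nu)$ is therefore bounded by a random variable of $L^2$ norm $O(h^{1-\ell/2}n^{-1/2})$.

**Step 5: A deterministic encoder.** For each $k$, divide $[0,1]$ into intervals $I_{kj}$ of lengths $\Pi(k,j)$. For $u=(u_0,\dots,u_\ell)\in[0,1]^{\ell+1}$, set
$$H(x,u)=y_j+h(u_1,\dots,u_\ell)\qquad\text{if }x\in A_k,\ u_0\in I_{kj}.$$
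With uniform $u$, this is the random encoder of Step 3.

Let $\tau(t)=\mathrm{dist}(t,2\mathbb Z)$. For $0\le i\le\ell$, draw independent uniform $\xi_i\in[0,D]^d$ and $\zeta_i\in[0,2]$, where $D$ is chosen below. These variables are drawn once, during training. Define
$$U_i(x)=\tau(\langle\xi_i,x\rangle+\zeta_i),\qquad E_1(x)=H(x,U(x)).$$

For each $x$, the vector $U(x)$ is uniform. If $\|x-x'\|_\infty\ge\delta$, then $\langle\xi_i,x'-x\rangle$ modulo 2 is within total variation distance $2/(D\delta)$ of uniform. To see this, condition on all coordinates of $\xi_i$ except one in which $x$ and $x'$ differ by at least $\delta$. Also, $\langle\xi_i,x\rangle+\zeta_i$ modulo 2 is independent of $\xi_i$. Thus $(U(x),U(x'))$ is within total variation distance $2(\ell+1)/(D\delta)$ of an independent pair.

Applying $\tilde E$ to both points shows that
$$\mu^{\otimes2}(\|x-x'\|_\infty<\delta)\lesssim\delta^{\ell(\alpha_e\wedge1)}.$$
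Hence, given Steps 1–3, for any Borel set $Q$ the variable $(E_1)_\sharp\mu(Q)$ has mean $\bar\rho(Q)$ and variance
$$O\big(\delta^{\ell(\alpha_e\wedge1)}+(D\delta)^{-1}\big).$$
Choose $1/\delta$ and $D$ as fixed powers of $n$ so that this variance is at most $n^{-2\ell-2}$. Summing over the $n^\ell$ grid cubes $Q$ of side $1/n$ gives
$$\mathcal W_1((E_1)_\sharp\mu,\bar\rho)\le\sqrt\ell\Big(n^{-1}+\sum_Q|(E_1)_\sharp\mu(Q)-\bar\rho(Q)|\Big).$$
The right side has $L^2$ norm $O(1/n)$. By (5), we also have $\|x-G_1(E_1(x))\|\lesssim r$ on the support.

**Step 6: ReLU implementation.** Put $\hat G=\sum_vG_1(v)b_v$. By Lemma 12(a), it has the required size, belongs to $\mathcal G_\Lambda$, and is within $O(r)$ of $G_1$.

On $[0,2^J]$, the function $\tau(t)$ is the $J$-fold iterate of $s\mapsto2\min\{s,1-s\}$ evaluated at $t/2^J$. Therefore $x\mapsto(x,U(x))$ is a ReLU network of depth and size $O(\log n)$.

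The map $H$ is affine on each of $O(h^{-\ell})$ boxes. Lemma 12(b) implements it with $O(h^{-\ell})$ weights, except within distance $\kappa$ of the box boundaries. Let $\hat E$ be the composition of these two networks. The random shift of the tiles and the uniformity of $U(x)$ show that the exceptional set has expected $\mu$-measure $O(\kappa(r^{-1}+h^{-\ell}))$. Taking $\kappa=n^{-p-3}$ completes the proof. ∎

### B.3 Upper Bounds for Smooth Models

**Proposition 8.** Assume A1–A2 with $\alpha_g=\alpha_e=\alpha>1$.

(a) For $\mathcal W_1$, $\mathfrak M_n\lesssim n^{-\alpha/(2\alpha+\ell-2)}$.

(b) For $\mathrm{MMD}^2$ under A3, $\mathfrak M_n\precsim n^{-p\alpha/\ell}+n^{-2\alpha/\ell}+n^{-1}$.

*Proof.* Let $\Theta$ be the set of pairs $(G,E)$ with $\mathcal H^\alpha$ norms at most $C$ and $E\circ G=\mathrm{id}$. It contains the true pair. Any composition of a fixed number of these maps has bounded $\mathcal H^\alpha$ norm.

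Put $m=\lfloor n/2\rfloor$ and $\delta=B(\log n/n)^{1/\ell}$, with $B$ a large constant. By Fact E1, the points $Z_1,\dots,Z_m$ are $\delta$-dense in $\mathcal Z$, except on an event of probability $O(n^{-2})$ that we discard.

(a) Choose $(G_0,E_0)\in\Theta$ such that $G_0(E_0(X_i))=X_i$ for $i\le m$ and the codes $E_0(X_i)$, $i\le m$, are $\delta$-dense. The true pair qualifies. Put $\phi=E_0\circ\tilde G$ and $\chi=\tilde E\circ G_0$.

The maps $G_0\circ\phi-\tilde G$ and $\chi\circ\phi-\mathrm{id}$ vanish at these $Z_i$, and $\phi\circ\chi-\mathrm{id}$ vanishes at the codes $E_0(X_i)$. By Lemma 11, all three maps are uniformly bounded by a deterministic $t\asymp\delta^\alpha$, and their derivatives are $o(1)$. In particular,
$$\|\chi(\phi(z))-\chi(\phi(z'))\|\ge\tfrac12\|z-z'\|,$$
so $\phi$ is bi-Lipschitz with bounded constants.

The image of $\phi$ contains $Q'=[t,1-t]^\ell$. Indeed, for $y\in Q'$, the continuous map $z\mapsto y+z-\phi(\chi(z))$ sends $\mathcal Z$ into itself. Brouwer's theorem gives a point $z$ with $\phi(\chi(z))=y$.

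It follows that $\rho=\phi_\sharp\nu=(E_0)_\sharp\mu$ has a bounded density $f$, and that $\rho(\mathcal Z\setminus Q')\lesssim t$. On $Q'$ we have $f=|\det\nabla\phi|^{-1}\circ\phi^{-1}$, which has bounded $\mathcal H^{\alpha-1}$ norm by the inverse function theorem.

Partition $Q'$ into cubes of side $h\asymp n^{-1/(2\alpha+\ell-2)}$. Let $P_h$ be the $L^2$ projection onto piecewise polynomials of degree at most $\lceil\alpha\rceil$, extended by zero outside $Q'$. This projection is local, uniformly bounded in supremum norm, and reproduces polynomials. Thus, on $Q'$, we have $|f-P_hf|\lesssim h^{\alpha-1}$ and $|u-P_hu|\lesssim h$ for every $O(1)$-Lipschitz $u$.

Let $\rho_m$ be the empirical measure of $E_0(X_i)$, $m<i\le2m$. For $g\in\mathrm{BL}(\mathcal X)$, put $u=g\circ G_0$ and $\hat J(g)=\int P_hu\,d\rho_m$. The bound on $G_0\circ\phi-\tilde G$ and orthogonality give
$$\Big|\int g\,d\mu-\hat J(g)\Big|\lesssim t+\Big|\int_{Q'}(u-P_hu)(f-P_hf)\Big|+\Big|\int P_hu\,d(\rho_m-\rho)\Big|.$$
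By Lemma 9, the expected supremum over $g$ is
$$O(\delta^\alpha+h^\alpha+h^{1-\ell/2}n^{-1/2})=O(h^\alpha),$$
where we used $\alpha>1$ to obtain $\delta=o(h)$.

Choose $(\hat G,\hat E)\in\Theta$ minimizing $\sup_{g\in\mathrm{BL}}|\int g\,dG_\sharp\nu-\hat J(g)|$, and put $\hat\mu=\hat G_\sharp\nu$. Comparison with the true pair gives $\mathbb E\mathcal W_1(\hat\mu,\mu)\lesssim h^\alpha$.

The function $x\mapsto\|x-\hat G(\hat E(x))\|^p$ is $O(1)$-Lipschitz and vanishes on the support of $\hat\mu$. Also, $\hat E$ is $O(1)$-Lipschitz and $\hat E_\sharp\hat\mu=\nu$. Hence $V(\mu,\hat G,\hat E)\lesssim\mathcal W_1(\hat\mu,\mu)$.

(b) Among pairs in $\Theta$ that reconstruct every observation exactly, minimize $\mathrm{MMD}(E_\sharp\hat\mu_n,\nu)$. Lemma 11, applied to $\hat G\circ\hat E\circ\tilde G-\tilde G$, gives $R\lesssim\delta^{p\alpha}$. Comparison with the true pair and A3 give
$$\mathrm{MMD}(\hat E_\sharp\mu,\nu)\le2\sup_{(G,E)\in\Theta}\mathrm{MMD}(E_\sharp\hat\mu_n,E_\sharp\mu)\lesssim\sup_{\|u\|_{\mathcal H^\alpha(\mathcal Z)}\le1}\Big|\frac1n\sum_iu(Z_i)-\int u\,d\nu\Big|.$$
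By Fact E2, the last expression has $L^2$ norm $O(n^{-\alpha/\ell}+n^{-1/2}\log n)$. ∎

### B.4 Proofs of Theorems 1–3

*Theorem 1.* The lower bound in (a) is Proposition 6(a). For the upper bound when $q=p\gamma$, use Proposition 7 with $h\asymp n^{-1/(2q+\ell-2)}$. This bandwidth is admissible because $q>1$. Otherwise $q=\alpha_g>1$, and Proposition 8(a) applies.

In (b), we have $q=p\alpha_g=p\gamma$. Use Proposition 6(c), and Proposition 7 with $h\asymp(\log^6n/n)^{1/\ell}$. For this bandwidth, $h^{1-\ell/2}n^{-1/2}\le h\le h^q$. ∎

*Theorem 2.* The lower bound follows from Proposition 6(b,c). For $\alpha_g>1$, the upper bound is Proposition 8(b), since $p\le2$. For $\alpha_g\le1$, A3 gives $\mathrm{MMD}\lesssim\mathcal W_1$. Proposition 7 with $h\asymp(\log^6n/n)^{1/\ell}$ then gives risk $O(h^{p\alpha_g}+h^2)=O(h^{p\alpha_g})$. ∎

*Theorem 3.* Part (a) follows from Proposition 7 with $h\asymp n^{-1/(2q+\ell-2)}$.

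For (b), take $a$, $\Sigma$ and $c'$ as in the proof of Proposition 6(a), now with $h$ free. If the worst-case risk is below $c'h^q$, then each $\sigma\in\Sigma$ has an admissible pair $(G_\sigma,E_\sigma)$ with loss below $c'h^q$. For $\sigma\ne\sigma'$, Lemma 5 and the triangle inequality give
$$\int\|E_\sigma-E_{\sigma'}\|\,d\mu_{\sigma'}\ge\mathcal W_1\big((E_\sigma)_\sharp\mu_{\sigma'},(E_{\sigma'})_\sharp\mu_{\sigma'}\big)\ge c^2a_0h^q-\frac{2c'h^q}{\lambda}\ge\frac{c^2a_0h^q}{2}.$$
Since $f_{\sigma'}\le3/2$, these encoders are separated by a constant multiple of $h^q$ in $L^1(\Phi_\sharp\nu)$. Fact E4 implies
$$h^{-\ell}\lesssim WL\log W\log(1/h).$$
This fails when $h^{-\ell}$ is a sufficiently large constant multiple of $WL\log^2W$. ∎

## C Proof of Theorem 4

Identify the support of $\mu$ with $\mathcal Z$. Choose a dyadic $h$ with $M=h^{-\ell}\asymp n^{s/(s+2)}$. Bisect each $Q_j$ in the first coordinate. Call the half with more observations heavy and the other half light, with a fixed rule for ties.

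Let $w=1/2+\beta$ be the expected fraction of observations in heavy halves. If $N$ is the difference between the two counts in one cube, then
$$\beta=\frac M{2n}\mathbb E|N|,\qquad\mathbb EN^2=\frac nM,\qquad\mathbb EN^4\le4\Big(\frac nM\Big)^2.$$
Hölder's inequality gives $\mathbb E|N|\ge(\mathbb EN^2)^{3/2}/(\mathbb EN^4)^{1/2}$. Hence $\beta\asymp\sqrt{M/n}\asymp n^{-1/(s+2)}$.

Define the decoder by
$$G(z)=\Big(\min\Big\{\frac{z_1}w,\frac{1-z_1}{1-w}\Big\},z_2,\dots,z_\ell\Big).$$
It is 3-Lipschitz for large $n$. Let $J_+$ and $J_-$ be its affine inverse branches onto $\{z_1\le w\}$ and $\{z_1\ge w\}$.

The encoder $E$ stretches each half-cube affinely onto its parent $Q_j$. It then applies $J_+$ if the half is heavy and $J_-$ if it is light. The squared reconstruction error is everywhere at most $h^2$, and $h^2\lesssim n^{-1/\ell}$ because $M\gtrsim\sqrt n$.

**Population penalty.** We have $E_\sharp\mu=\frac12(J_+)_\sharp\nu+\frac12(J_-)_\sharp\nu$. Its first coordinate has mean $1/2+\beta/2$. Therefore $\mathcal W_1(E_\sharp\mu,\nu)\ge\beta/2$.

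**Empirical penalty.** Let $\rho_+$ and $\rho_-$ put mass $1/n$ at each stretched observation from the heavy and light halves, respectively. Write $w_+=w$ and $w_-=1-w$. Then
$$E_\sharp\hat\mu_n-\nu=\sum_\pm(J_\pm)_\sharp(\rho_\pm-w_\pm\nu).$$
We claim that every dyadic cube $Q$ satisfies
$$\mathbb E\rho_\pm(Q)=w_\pm\nu(Q),\qquad\mathrm{Var}\,\rho_\pm(Q)\le2\nu(Q)/n.\tag{6}$$

If $Q$ has side at least $h$, the mean follows by symmetry. Replacing one observation changes $n\rho_\pm(Q)$ by at most one, and only if the old or new observation lies in $Q$. The Efron–Stein inequality thus bounds the variance of $\rho_\pm(Q)$ by $\nu(Q)/n$.

If $Q\subset Q_j$, condition on all half-cube counts. Then $n\rho_\pm(Q)$ is binomial with $n\rho_\pm(Q_j)$ trials and success probability $\nu(Q)/\nu(Q_j)$. The laws of total expectation and total variance give (6).

For any signed measure $\xi$, telescoping the dyadic averages of a test function gives
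$$\|\xi\|_{\mathrm{BL}}\lesssim2^{-K}|\xi|(\mathcal Z)+\sum_{k=0}^K2^{-k}\sum_{\mathrm{side}(Q)=2^{-k}}|\xi(Q)|.$$
Apply this to $\xi=\rho_\pm-w_\pm\nu$ with $2^K\asymp n^{1/\ell}$. Since $J_\pm$ are 1-Lipschitz, (6) yields
$$\mathbb E\mathcal W_1(E_\sharp\hat\mu_n,\nu)\lesssim2^{-K}+n^{-1/2}\sum_{k=0}^K2^{k(\ell/2-1)}\lesssim n^{-1/\ell}.$$
Markov's inequality gives the empirical bound with probability at least $1/2$.

**Networks.** The encoder is affine on $2M$ boxes, and almost surely no observation lies on a box boundary. Apply Lemma 12(b) with a boundary layer that contains no observation and has measure at most $\beta/4$. The empirical objective is unchanged, and the population penalty remains at least $\beta/4$. ∎

## D Supporting Results

**Lemma 9.** Let $\ell\ge3$, $h\le1$, and let $S\subset\mathcal Z$ be measurable. Let $\mathcal V$ be a linear space of bounded measurable functions on $S$ of dimension at most $Bh^{-\ell}$. Let $\mathcal F$ consist of those $u\in\mathcal V$ that are within uniform distance $Bh$ on $S$ of a function in $\mathrm{BL}$, extended by zero outside $S$. For any distribution $\rho$ and its empirical measure $\rho_m$,
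$$\Big\|\sup_{u\in\mathcal F}\Big|\int u\,d(\rho_m-\rho)\Big|\Big\|_{L^2}\lesssim h^{1-\ell/2}m^{-1/2}.$$

*Proof.* For $t\ge2Bh$, the supremum-norm entropy of $\mathcal F$ at scale $t$ is $O(t^{-\ell})$ by Fact E2. For smaller $t$, refine a cover at scale $2Bh$ using the volume bound in $\mathcal V$. This gives entropy $O(h^{-\ell}(1+\log(2Bh/t)))$. The integral of the square root of the entropy is $O(h^{1-\ell/2})$, so Fact E2 proves the claim. ∎

**Lemma 10.** There is $\epsilon_0=\epsilon_0(\ell)>0$ with the following property. Let $0<\theta\le1/2$, and let $f$ be a probability density on $\mathcal Z$ with $\|f-1\|_{\mathcal H^\theta}\le\epsilon_0\theta^2$. Then $T_\sharp(f\nu)=\nu$ for a bijection $T$ of $\mathcal Z$ such that $T$ and $T^{-1}$ are 2-Lipschitz.

*Proof.* Let $\mathcal B$ be the space of mean-zero $\mathcal H^\theta$ functions that are even and 2-periodic in every coordinate. Extension by reflection places $f-1$ in $\mathcal B$ with the same norm. Write
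$$\det(I+A)=1+\mathrm{tr}A+P(A),$$
where all terms of the polynomial $P$ have degree at least two.

The map $g\mapsto f-1-P(\nabla^2\Delta^{-1}g)$ sends $\mathcal B$ into itself. Evenness is preserved because reflections conjugate the Hessian. The mean is zero because minors of the derivative of a periodic vector field integrate to zero.

The Hölder norm is submultiplicative, and $\nabla^2\Delta^{-1}$ has norm $O(1/\theta)$ by Fact E3. On the ball of radius $2\epsilon_0\theta^2$, our map therefore has Lipschitz constant $O(\epsilon_0)$. For small $\epsilon_0$, it is a contraction of that ball.

Let $g$ be its fixed point and put $u=\Delta^{-1}g$. Then $\det(I+\nabla^2u)=f$ and $\|\nabla^2u\|_{\mathrm{op}}\le1/2$. Thus $T=\mathrm{id}+\nabla u$ is a diffeomorphism of $\mathbb R^\ell$ with the required Lipschitz bounds.

By symmetry, $\partial_iu=0$ when $z_i\in\{0,1\}$. Since $\partial_iT_i>0$, we have $T_i(z)\in[0,1]$ exactly when $z_i\in[0,1]$. Hence $T(\mathcal Z)=\mathcal Z$, and the change of variables formula finishes the proof. ∎

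The next lemma is a Hölder version of the standard estimate for functions with scattered zeros (Narcowich et al., 2005).

**Lemma 11.** Let $\alpha>1$ and $\|u\|_{\mathcal H^\alpha(\mathcal Z)}\lesssim1$. If $u$ vanishes on a $\delta$-dense set and $\delta$ is small, then $\|u\|_\infty\lesssim\delta^\alpha$ and $\|\nabla u\|_\infty\lesssim\delta^{\alpha-1}$.

*Proof.* Work coordinatewise on any subcube $Q$ of side $A\delta$, where $A>2$. A Taylor polynomial $P$ approximates $u$ on $Q$ within $O((A\delta)^\alpha)$, and its gradient approximates $\nabla u$ within $O((A\delta)^{\alpha-1})$.

Every point of $Q$ is within $(1+\sqrt\ell)\delta$ of a zero of $u$ in $Q$. Equivalence of norms on polynomials gives $\sup_Q\|\nabla P\|\lesssim(A\delta)^{-1}\sup_Q|P|$. Hence
$$\sup_Q|P|\lesssim(A\delta)^\alpha+A^{-1}\sup_Q|P|.$$
For a large constant $A$, the last term can be absorbed, and both estimates follow. ∎

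**Lemma 12.**

(a) For $v\in h\mathbb Z^\ell\cap\mathcal Z$, there are nonnegative $O(1/h)$-Lipschitz functions $b_v$, supported in $\{\|z-v\|_\infty\le h\}$, such that $\sum_vb_v=1$ on $\mathcal Z$ and $\int b_v\,d\nu\asymp h^\ell$. If $G\in\mathcal G_B$, then $\sum_vG(v)b_v$ is a bounded-depth ReLU network with $O(h^{-\ell})$ weights. It belongs to $\mathcal G_{O(B)}$ and is within $O(Bh^\gamma)$ of $G$.

(b) Suppose that a $\mathcal Z$-valued map is affine on each of $K$ axis-parallel boxes with disjoint interiors, in a fixed dimension. For any $\kappa>0$, some bounded-depth $\mathcal Z$-valued ReLU network with $O(K)$ weights agrees with it at every point of a box at distance at least $\kappa$ from that box's boundary.

*Proof.* (a) As in Yarotsky (2018), use the nodal functions of the standard triangulation of the grid:
$$b_v(v+hu)=\big(1-\max\{0,u_1,\dots,u_\ell\}+\min\{0,u_1,\dots,u_\ell\}\big)_+.$$
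Each is a network of constant size. The interpolant takes values in $\mathcal X$ by convexity. It is $O(Bh^{\gamma-1})$-Lipschitz and within $O(Bh^\gamma)$ of $G$. These two bounds give the Hölder estimate at distances below and above $h$, respectively.

(b) Suppose that an output coordinate equals the affine function $A$ on the box $\prod_i[s_i,t_i]$. The function
$$\Big(\min\big\{A(x),\ \kappa^{-1}\min_i\min\{x_i-s_i,t_i-x_i\}\big\}\Big)_+$$
vanishes outside the open box, takes values in $[0,1]$, and equals $A$ away from the boundary layer. Sum these constant-size networks over the boxes. ∎

## E Results Used from the Literature

**Fact E1** (Shor and Yukich, 1991; García Trillos and Slepčev, 2015, Theorem 1.1). Let $\ell\ge3$ and $A>1$. With probability $1-O(m^{-A})$, the empirical measure of $m$ independent uniform points of $\mathcal Z$ can be coupled with $\nu$ with displacement at most $B(\log m/m)^{1/\ell}$, where $B=B(A,\ell)$.

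**Fact E2** (Kolmogorov and Tikhomirov, 1961; Wainwright, 2019, Chapter 5). A bounded ball of $\mathcal H^\beta(\mathcal Z)$ has supremum-norm entropy $O(t^{-\beta/\ell})$ at scale $t$. If $\mathcal F$ is bounded by a constant $B$ and has supremum-norm covering numbers $\mathcal N(t)$, then Dudley's bound and the Efron–Stein inequality give
$$\Big\|\sup_{u\in\mathcal F}\Big|\int u\,d(\rho_m-\rho)\Big|\Big\|_{L^2}\lesssim m^{-1/2}+\inf_{0\le t_0\le B}\Big\{t_0+m^{-1/2}\int_{t_0}^B\sqrt{\log\mathcal N(t)}\,dt\Big\}.$$

**Fact E3** (Schauder estimate; see Wang, 2006, for the dependence on $\theta$). For mean-zero 2-periodic $g$ and $0<\theta\le1/2$,
$$\|\nabla^2\Delta^{-1}g\|_{\mathcal H^\theta}\le B(\ell)\,\theta^{-1}\|g\|_{\mathcal H^\theta}.$$

**Fact E4** (Bartlett et al., 2019; Haussler, 1995). A ReLU architecture with $W$ weights and depth $L$ has pseudo-dimension $O(WL\log W)$. A $[0,1]$-valued class of pseudo-dimension $D$ has $L^1$ packing entropy $O(D\log(1/t))$ for $t\le1/2$, under any probability measure. There are at most $W^{O(W)}$ relevant sparsity patterns. Consequently, the $\mathcal Z$-valued members of $\mathcal{RN}(L,W)$ have $L^1$ packing entropy $O(WL\log W\log(1/t))$.

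**Fact E5** (Tsybakov, 2009, Chapter 2). For $M\ge8$, the set $\{\pm1\}^M$ contains at least $2^{M/8}$ points at mutual Hamming distance at least $M/8$. A test among $K$ laws with pairwise Kullback–Leibler divergences at most $D$ has worst-case error at least $1-(D+\log2)/\log K$. For two laws with divergence at most $1/2$, the worst-case error is at least $1/4$.

## References

- Aamari, E. and Levrard, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.*
- Arora, S., Risteski, A. and Zhang, Y. (2017). Theoretical limitations of encoder-decoder GAN architectures. arXiv:1711.02651.
- Assouad, P. (1983). Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France.*
- Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. arXiv:1810.11158.
- Balakrishnan, S. (2026). The fundamental limits of valid transport map estimation. arXiv:2606.30574.
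- Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR.*
- Chakrabarty, A., Basu, A. and Das, S. (2023). Concurrent density estimation with Wasserstein autoencoders: some statistical insights. arXiv:2312.06591.
- Chakrabarty, A. and Das, S. (2021). Statistical regeneration guarantees of the Wasserstein autoencoder with latent space consistency. arXiv:2110.03995.
- Chakraborty, S. and Bartlett, P. L. (2024). A statistical analysis of Wasserstein autoencoders for intrinsically low-dimensional data. arXiv:2402.15710.
- Dacorogna, B. and Moser, J. (1990). On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré C.*
- Divol, V. (2022). Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Related Fields.*
- García Trillos, N. and Slepčev, D. (2015). On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.*
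- Goldfeld, Z., Greenewald, K., Niles-Weed, J. and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inform. Theory.*
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A.*
- Husain, H., Nock, R. and Williamson, R. C. (2019). Adversarial networks and autoencoders: the primal-dual relationship and generalization bounds. arXiv:1902.00985.
- Kolmogorov, A. N. and Tikhomirov, V. M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *Amer. Math. Soc. Transl.*
- Lee, W. and Luo, W. (2026). Wasserstein bounds for ambient and latent smoothing on data manifolds. arXiv:2609.33629.
- Liang, T. (2021). How well generative adversarial networks learn distributions. *JMLR.*
- Narcowich, F. J., Ward, J. D. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*
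- Niles-Weed, J. and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*
- Patrini, G. et al. (2019). Sinkhorn autoencoders. *UAI.*
- Rubenstein, P. K., Schölkopf, B. and Tolstikhin, I. (2018). On the latent space of Wasserstein auto-encoders. arXiv:1802.03761.
- Shor, P. W. and Yukich, J. E. (1991). Minimax grid matching and empirical measures. *Ann. Probab.*
- Stéphanovitch, A., Aamari, E. and Levrard, C. (2024). Wasserstein generative adversarial networks are minimax optimal distribution estimators. *Ann. Statist.*
- Tang, R. and Yang, Y. (2023). Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. *Ann. Statist.*
- Tolstikhin, I., Bousquet, O., Gelly, S. and Schölkopf, B. (2018). Wasserstein auto-encoders. *ICLR.*
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
- Wainwright, M. J. (2019). *High-Dimensional Statistics.* Cambridge University Press.
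- Wang, X.-J. (2006). Schauder estimates for elliptic and parabolic equations. *Chinese Ann. Math. B.*
- Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. *COLT.*
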